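# How Much Data Is a Human Teammate Worth? Deferral and Replacement in Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deferral system uses logged human decisions to learn which cases should still go to the human. We ask how many more logged decisions would make the human unnecessary. Suppose that $n$ decisions suffice to compete, within regret $r_n$, with any two prescribed human-AI teams. If the covariate distribution is known and the model is closed under pooling, as is any class of humans with unrestricted rewards, then $O(n^2\log n)$ further decisions let an autonomous policy match any team up to $5r_n+2/\sqrt n$. The exponent two cannot be lowered. If the covariate distribution is unknown, then $O(n\log^4 n)$ decisions suffice at any fixed accuracy, with a loss proportional to that accuracy. This second result assumes two unconfounded treatments with strict overlap, and lets the human and the two reward functions range independently over arbitrary classes. Both conclusions fail for classification. We work with binary rewards and a countable covariate space, and the bounds concern data, not computation.

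## 1. Introduction

An organization that divides work between people and software must decide which cases still need a person. Gao, Saar-Tsechansky and De-Arteaga (2023) showed how to learn this division from records in which only the outcome of the chosen action is visible. They train a router and an AI policy jointly, and obtain regret of order $n^{-1/2}$ against the best team in a prescribed class.

That guarantee leaves open why the human is needed. A team may beat the best linear policy only because linear policies are restrictive. The stronger form of complementarity is that the team can be learned from the available data while no autonomous policy of equal value can be. In classification this can happen with any amount of data: a few labels show that an expert is accurate, although imitating the expert may be hopeless.

We show that policy learning is different. When counterfactuals are missing, a skilled human biases the very records used to assess the AI. A learner that overcomes this bias must already have much of the data needed to replace the human. Our contributions are as follows.

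- **A square law.** For a known covariate distribution and any model closed under pooling, replacing the human takes at most the square of the data needed to learn deferral, up to logarithms (Theorem 1). This needs neither overlap nor a complexity bound, and it covers some models with hidden confounding. The square is necessary (Proposition 2).
- **A nearly linear law.** For an unknown covariate distribution, two unconfounded treatments with strict overlap, and any product of a human class and two reward classes, the overhead is polylogarithmic in $n$ and polynomial in the inverse accuracy (Theorem 2).
- **An explicit rule.** Under unconfoundedness, given the two models used by a doubly robust estimator and bounds on their errors, a simple autonomous policy matches the human up to the product of those errors (Proposition 1).

Both theorems apply to every deferral method, including methods that output teams outside the prescribed class.

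## 2. Background

### 2.1. Deferral Collaboration

Learning to defer was developed for classification (Madras et al. 2018, Wilder et al. 2020), where Charusaie et al. (2022) compare joint and staged training. For logged decisions, Gao and Yin (2023) allow hidden confounding, and Sawarni et al. (2025) obtain fast rates when abstention earns a bonus. Peng et al. (2025) prove an impossibility theorem for combining calibrated predictions. We know of no earlier general comparison between the data needed to learn deferral and the data needed to do without it.

### 2.2. Background on Policy Learning from Observational Data

The standard regret bounds assume that the errors of a reward model and a behavior model have a small product (Athey and Wager 2021, Zhou et al. 2023). Our two theorems assume only that some method learns to defer.

Three works are especially close. Bastani et al. (2026) compare the sample complexities of policy learning problems when the logging policy is known. Zeng et al. (2024) study treatment effects with $k$ covariate values. They show that estimation needs nearly $k$ samples, while a weighted effect needs only about $\sqrt k$ when the covariate distribution is known. Hu and Peale (2023) characterize multiaccuracy, which amounts to imitating a human in value, by a mutual fat-shattering dimension. Theorem 2 does not require that dimension to be finite. For example, if action 0 always earns zero and everything else is unrestricted, the dimension is infinite although $r_n=0$.

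We borrow several tools. Lemma 1 uses the entropy argument behind pinning (Montanari 2008, Raghavendra and Tan 2012). Lemma 2 matches moments of covariate masses, as in Wu and Yang (2016) and Zeng et al. (2024). Lemma 3 adapts the counting potential of Alon et al. (2021), and Theorem 2 uses the leave-one-out reduction of Haussler et al. (1994).

## 3. Replacing the Human in a Human-AI Team

Section 3.1 defines the two learning problems, and Section 3.2 gives the explicit rule. Sections 3.3 and 3.4 develop the general guarantees. All proofs are in the Appendix.

### 3.1. Problem Statement

A logged decision is $Z=(X,T,Y)$. The covariate $X$ lies in a countable set $\mathcal X$, the human's action is $T\in\{0,\dots,m-1\}$, and the reward is $Y\in\{0,1\}$. No bound depends on the size of $\mathcal X$. The letter $C$ denotes absolute constants.

An *environment* consists of a law for $Z$ and counterfactual mean rewards $\mu(x)\in[0,1]^m$. It is *unconfounded* if $\mu_a(x)=E[Y\mid X=x,T=a]$. The human's policy is $\pi_0(a\mid x)=P(T=a\mid X=x)$, and the human's value at $x$ is $h(x)=E[Y\mid X=x]$. A *model* is a set of environments. Learners know the model and receive i.i.d. decisions.

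A *team* consists of a router $\phi:\mathcal X\to[0,1]$ and an AI policy $\pi:\mathcal X\to\Delta^m$. Given a known cost $c:\mathcal X\to[0,1]$ for consulting the human, its value is

$$\theta(\phi,\pi)=E\big[\phi(X)(h(X)-c(X))+(1-\phi(X))\langle\pi(X),\mu(X)\rangle\big].$$

A team is *autonomous* if $\phi\equiv0$.

**Definition 1 (Deferral regret).** Let

$$r_n=\sup_{c,\,t_0,\,t_1}\ \inf_{\hat t}\ \sup_{P}\ \big\{\max(\theta(t_0),\theta(t_1))-E\,\theta(\hat t)\big\}.$$

Here $t_0,t_1$ are known benchmark teams, $P$ ranges over the model, and $\hat t$ is any team learned from $n$ decisions.

This asks little of a learner. Any regret guarantee that holds uniformly over the model for two routers and two AI policies bounds $r_n$.

**Definition 2 (Replacement gap).** Let

$$g_N=\sup_\phi\ \min_{\hat q}\ \sup_P\ E\big[\phi(X)\big(h(X)-\langle\hat q(X),\mu(X)\rangle\big)\big],$$

where $\hat q:\mathcal X\to\Delta^m$ is learned from $N$ decisions.

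The gap controls every team-learning procedure. Suppose a procedure returns $(\hat\phi,\hat\pi)$. Use $N$ fresh decisions to learn $\hat q$ for the router $\hat\phi$, and deploy the autonomous policy $\hat\phi\hat q+(1-\hat\phi)\hat\pi$. **In every environment of the model, its expected value is at least that of the team minus $g_N$.** This holds even if the human works for free.

### 3.2. A Doubly Robust Replacement

Gao et al. (2023) report that substituting a behavior model for the human performs poorly when that model is wrong. They report the same of acting greedily on a wrong reward model. Combining the two models gives a rule that tolerates an error in either.

**Proposition 1 (Doubly robust replacement).** *Consider an unconfounded environment. Let $f$ and $\hat\pi_0$ be fixed, with known positive bounds $\|f_a-\mu_a\|_2\le\xi_a$ and $\|\hat\pi_0(a\mid\cdot)-\pi_0(a\mid\cdot)\|_2\le\zeta_a$ in $L^2(P_X)$. Set $\lambda_a=\xi_a/\zeta_a$ and*

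$$q(x)=\arg\max_{q\in\Delta^m}\ \langle f(x),q\rangle-\tfrac12\sum_a\lambda_a\big(q_a-\hat\pi_0(a\mid x)\big)^2.$$

*Then $E[\phi\,(h-\langle q,\mu\rangle)]\le\sum_a\xi_a\zeta_a$ for every router $\phi$.*

If the known bounds satisfy the product-rate condition of Gao et al. (2023, Assumption 3), the loss is $o(n^{-1/2})$, which is smaller than their regret bound. The rule is a regularized improvement step (Brandfonbrener et al. 2021), and its proof follows the analysis of optimistic gradient methods (Rakhlin and Sridharan 2013).

One might hope that a better deferral method would escape this conclusion. The next two sections limit how far any method can go.

### 3.3. Guarantees with a Known Covariate Distribution

Here all environments share one covariate distribution.

**Assumption 1 (Closure under pooling).** Let $\bar P=\sum_jw_jP_j$ be any finite mixture of laws of $Z$ from the model. For some version $\tilde u_a(x)$ of $E_{\bar P}[Y\mid X=x,T=a]$, one of the following holds.

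- (a) For every $j$, the model contains the unconfounded environment with the human of $P_j$ and mean rewards $\tilde u$.
- (b) The model contains the unconfounded environment with law $\bar P$ and mean rewards $\tilde u$.

Condition (a) holds for an arbitrary class of humans when each $\mu_a(x)$ is restricted only to a given interval, such as $[0,1]$. Condition (b) holds for unconfounded models whose observed laws form a convex set. Examples are linear, Hölder or monotonicity constraints on $P(T=a,Y=y\mid X=x)$. Either kind of model stays closed if we add confounded environments with the same observed laws, as sensitivity models do.

The proof studies a Bayesian learner. For a finitely supported prior $w$, define

$$h_w(x)=\sum_jw_jh_j(x),\qquad M_w(x)=\max_a\sum_jw_j\mu_{j,a}(x),\qquad G(w)=E_X(h_w-M_w)_+.$$

Thus $G(w)$ is the value that the human adds to the learner's best guess. With $H_w$ denoting entropy under $\bar P$, define the potential

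$$\Psi(w)=H_w(T,Y\mid X)+E_X\big[2-h_w^2-M_w^2\big].$$

Let $w'$ be the posterior after $n$ decisions, and put $d(w)=\Psi(w)-E\Psi(w')$.

When $d(w)$ is small, $n$ more decisions look as though they came from a pooled environment, in which the human adds nothing. If $G(w)$ were large, no learner could then tell whether the human is worth paying for.

**Lemma 1.** *Under Assumption 1, if $d(w)\le 2/(25n)$, then $G(w)\le5r_n+n^{-1/2}$.*

Because $\Psi$ is bounded, the posterior soon reaches such a state.

**Theorem 1 (Square law).** *Suppose the covariate distribution is known and Assumption 1 holds. For every $n\ge1$ and $N\ge Cn^2\log(2m)\log(2n)$,*

$$g_N\le5r_n+\frac2{\sqrt n}.$$

In particular, autonomous learners with $n+N$ decisions achieve regret at most $6r_n+2/\sqrt n$ against any two teams.

### 3.4. Guarantees with an Unknown Covariate Distribution

**Assumption 2 (Product model).** There are two actions, and $e(x)=\pi_0(1\mid x)$. The model consists of all unconfounded environments with an arbitrary covariate distribution and $(e,\mu_0,\mu_1)\in\mathcal E\times\mathcal F_0\times\mathcal F_1$. The three classes are arbitrary, except that every $e\in\mathcal E$ takes values in $[\eta,1-\eta]$ for some $\eta>0$.

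Suppose $r_n\le\varepsilon$. Set $\gamma=C_0\varepsilon$ for a large absolute constant $C_0$, and assume $\gamma\le1$. Round each function to a fixed grid of spacing at most $\delta=\varepsilon/n$, keeping $e$ in $[\eta,1-\eta]$. The rounded classes again form a product.

A *state* is a value $(e,u_0,u_1)$ of $(e,\mu_0,\mu_1)$ at one covariate. There are $Q\le(3/\delta)^3$ rounded states. For a finite set $B$ of states, let $e_+$ and $e_-$ be the largest and smallest values of $e$, and define

$$\tau_+=\max_Bu_1-\min_Bu_0,\qquad \tau_-=\max_Bu_0-\min_Bu_1,\qquad \sigma(B)=(e_+-e_-)\,\big(\min(\tau_+,\tau_-)\big)_+.$$

Call $B$ *rich* if $\sigma(B)\ge2\gamma$. On a rich set, both the human's behavior and the better action are uncertain. Every rich set has at least two elements and contains a rich subset with at most six.

**Definition 3 (Cube).** A *cube* of dimension $k$ for a class $V$ of rounded triples is a set of pairs $(x_i,B_i)$, $i\le k$. The points $x_i$ are distinct, each $B_i$ is rich with $|B_i|\le6$, and every pattern in $\prod_iB_i$ occurs in $V$.

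The proof has three steps. First, a large cube would defeat every deferral learner.

**Lemma 2.** *Every cube of the rounded model has dimension at most $D=C(n+\varepsilon^{-1})\varepsilon^{-1}\log^2(2n/\varepsilon)$.*

Second, without large cubes, a short description of the environment rules out richness at every point.

**Lemma 3.** *Fix at most $K$ covariate values. Each rounded triple can be assigned an index $\iota$ from a set of size at most $e^{H}$, where $H=6D\log^2(1+KQ^6)$, with the following property. At each of these covariates $x$, the triple's state lies in a set $B_\iota(x)$ that depends only on $\iota$ and $x$ and is not rich.*

Third, on a set that is not rich, it is safe to follow what the records suggest. For a distribution on states, define the *apparent* rewards and effect by

$$\tilde u_1=\frac{E[eu_1]}{E[e]},\qquad\tilde u_0=\frac{E[(1-e)u_0]}{E[1-e]},\qquad\tilde\tau=\tilde u_1-\tilde u_0.$$

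Write $\bar h=E[eu_1+(1-e)u_0]$ for the human's mean value.

**Lemma 4.** *For every distribution on a finite set $B$ of states,*

$$\bar h-Eu_1\le\frac{\sigma(B)+(-\tilde\tau)_+}{\eta^2},\qquad\bar h-Eu_0\le\frac{\sigma(B)+(\tilde\tau)_+}{\eta^2}.$$

A learner never observes $\iota$. After enough decisions, however, knowing it would barely change the apparent effect.

**Theorem 2 (Nearly linear law).** *Under Assumption 2, if $r_n\le\varepsilon$ with $0<\varepsilon\le1$, then*

$$g_N\le\frac{C\varepsilon}{\eta^2}\qquad\text{for every}\quad N\ge C\,\frac{n+\varepsilon^{-1}}{\eta\,\varepsilon^{3}}\,\log^4\frac{2n}{\eta\varepsilon}.$$

## 4. A Human May Be Easy to Assess and Hard to Replace

Consider $k$ equally likely case types and two actions. On each type, the human chooses action 1 with probability $1/4$ or $3/4$. Rewards are unconfounded and otherwise unrestricted, so Assumption 1 holds.

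**Proposition 2 (The square is necessary).** *In this model, $r_n\le C(n^{-1/2}+\sqrt k/n)$ for $n\ge2$, while $g_N\ge1/8$ for $N\le k/4$.*

Taking $k=4N$ shows that Theorem 1 fails for any $N=o(n^2)$, whatever constants multiply its right side. For $\sqrt k\ll n\le k/4$, complementarity takes its strong form: deferral can be learned and the human cannot be replaced.

This window depends on knowing the case mix. If the distribution over the $k$ types is unknown, Theorem 2 shows that a small constant regret already needs $n=\Omega(k/\log^4k)$.

**What changes in classification?** There, exactly one action is correct, so $\mu_0=1-\mu_1$. This constraint links the two actions, and each reward reveals the missing counterfactual.

**Proposition 3 (Classification).** *Let $\mathcal X$ be infinite. Consider all unconfounded two-action environments with $\mu_0=1-\mu_1$ and $e\in[1/4,3/4]$. Then $r_n\le C/\sqrt n$, while $g_N\ge1/8$ for every $N$. For each $N$, the same bounds hold with a known uniform distribution on $4N$ points.*

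Hence neither Assumption 1 nor the product structure in Assumption 2 can simply be dropped.

## 5. Practical Managerial Insight

**Compare the team with a stronger autonomous baseline.** A team that beats a restricted AI has not yet shown that its human is needed. Proposition 1 supplies a demanding baseline from models that a doubly robust pipeline already fits.

**Knowledge of the case mix can create complementarity.** In Section 4, knowing how often each case type occurs reduces the data needed for deferral from nearly $k$ to about $\sqrt k$. Replacement still needs order $k$.

**Evidence from classification may not transfer.** With labels, an expert can be assessed quickly and remain irreplaceable indefinitely. With logged decisions, in the models of Theorems 1 and 2, this is impossible.

## 6. Conclusions and Future Work

In two broad families of models, the ability to learn deferral bounds the data needed to replace the human. The bound is quadratic when the covariate distribution is known, and nearly linear at fixed accuracy when it is not.

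Several limitations remain. The learners in Theorems 1 and 2 come from a minimax argument and need not be efficient. Their losses are bounded in expectation, in terms of the worst-case regret over the model. We do not know whether the logarithms or the factors $\varepsilon^{-3}$ and $\eta^{-2}$ are needed, or whether Theorem 2 extends to more than two actions.

## Appendix. Proofs

We use the following form of the minimax theorem (Sion 1958). If $\{\ell_P\}$ is a family of continuous affine functions on a compact convex set, then

$$\min_s\sup_P\ell_P(s)=\sup_w\min_s\sum_jw_j\ell_{P_j}(s),\tag{1}$$

where $w$ ranges over finitely supported priors.

Our learners form a countable product of simplices, which is compact. Their expected losses are affine, and are continuous by dominated convergence. Internal randomization can be averaged out, since a team's value is linear in its probabilities of deferring and of taking each action.

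### Proof of Proposition 1

Fix $x$, let $\Lambda=\operatorname{diag}(\lambda_a)$, and put $v=\pi_0-q$. Optimality of $q$ gives $\langle f-\Lambda(q-\hat\pi_0),v\rangle\le0$. Hence

$$\begin{aligned}h-\langle q,\mu\rangle=\langle\mu,v\rangle&\le\langle\mu-f+\Lambda(\pi_0-\hat\pi_0),v\rangle-\langle\Lambda v,v\rangle\\&\le\sum_a\frac{\big(\mu_a-f_a+\lambda_a(\pi_{0,a}-\hat\pi_{0,a})\big)^2}{4\lambda_a}.\end{aligned}$$

The right side is nonnegative, and its expectation is at most $\sum_a(\xi_a+\lambda_a\zeta_a)^2/(4\lambda_a)=\sum_a\xi_a\zeta_a$. ∎

### Proof of Lemma 1

Draw an environment from $w$, and then independent decisions $Z,Z_1,\dots,Z_n$ from it. Write $h,M$ for $h_w,M_w$, and $h',M'$ for their posterior versions.

The covariate $X$ is independent of the environment and of $Z_{1:n}$. Pointwise, $Eh'=h$ and $EM'\ge M\ge0$. Therefore

$$d(w)\ge I(T,Y;Z_{1:n}\mid X)+E(h'-h)^2+E(M'-M)^2.\tag{2}$$

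In particular, $E(|h'-h|+|M'-M|)\le\sqrt{2d(w)}\le2/(5\sqrt n)$.

*Two similar samples.* Let $\mathbb P_1$ be the law of $Z_{1:n}$. By the chain rule and (2),

$$\mathrm{KL}(\mathbb P_1\,\|\,\bar P^{\,n})=\sum_iI(T_i,Y_i;Z_{1:i-1}\mid X_i)\le n\,d(w)\le\frac2{25}.$$

Define a second prior as follows. In case (b) of Assumption 1, use the single pooled environment. In case (a), draw the human from $w$ and use the rewards $\tilde u$. Let $\mathbb P_0$ be the resulting law of the sample.

In case (b), $\mathbb P_0=\bar P^{\,n}$. In case (a), $\mathbb P_0$ and $\mathbb P_1$ give the same law to the covariates and actions. Thus $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ is the conditional term for the rewards in the chain rule for $\mathrm{KL}(\mathbb P_1\|\bar P^{\,n})$. In both cases, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le1/5$.

*A deferral problem.* Put $v=(h-M)_+$ and take the cost $c=v/2$. Let $t_1$ defer where $v>0$, and elsewhere take an action attaining $M$. Let $t_0$ never defer and take an action maximizing $\tilde u_a$. Consider any learner with worst-case regret $r$ and output router $\hat\phi$.

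Under the first prior, $t_1$ has mean value $E_X[M+v/2]$. Given the sample, the learner's mean value at $x$ is at most

$$\hat\phi(h'-v/2)+(1-\hat\phi)M'\le M+\hat\phi v/2+|h'-h|+|M'-M|.$$

It follows that

$$r\ge\tfrac12\,\mathbb E_1E_X[v(1-\hat\phi)]-\frac2{5\sqrt n}.$$

Every environment of the second prior is unconfounded with rewards $\tilde u$. Neither the human nor any action beats $t_0$ at any covariate, so

$$r\ge\tfrac12\,\mathbb E_0E_X[v\hat\phi].$$

The statistic $E_X[v\hat\phi]$ lies in $[0,G(w)]$. Adding the two inequalities gives

$$2r\ge\tfrac12\left(1-\tfrac15\right)G(w)-\frac2{5\sqrt n}.$$

Take the infimum over learners and rearrange. ∎

### Proof of Theorem 1

Fix $\phi$. By (1), it suffices to find a good learner for each finitely supported prior.

Read the data in blocks of $n$ decisions. Stop at the first posterior $w$ with $d(w)\le2/(25n)$, and use an action attaining $M_w$. Conditionally on the data read, the expected loss is $E_X[\phi(h_w-M_w)]\le G(w)$. By Lemma 1, this is at most $5r_n+n^{-1/2}$.

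The potential lies in $[0,A]$, where $A=2+\log(2m)$. Before stopping, each block lowers it by more than $2/(25n)$ in conditional expectation. From any posterior, the expected number of further blocks is therefore at most $25An/2$. By Markov's inequality, $\lceil25An\rceil$ blocks suffice with conditional probability at least $1/2$.

After $\lceil\log_2(2n)\rceil$ such rounds, the probability of not having stopped is at most $1/(2n)$. On that event the loss is at most 1. The total expected loss is at most $5r_n+2/\sqrt n$. ∎

### Proof of Lemma 2

Suppose there is a cube $(x_i,B_i)_{i\le k}$. Set

$$n'=n+\lceil1/\varepsilon\rceil,\qquad L=\lceil\log_2(2k)\rceil,\qquad\Lambda=9L^2.$$

We derive a contradiction from $k\ge16\Lambda n'/\varepsilon$. Some $k\le D$ satisfies this inequality, and subsets of cubes are cubes, so the lemma follows.

*Step 1: two distributions on states.* Fix a rich set $B=B_i$. Let $\nu$ put mass $\tau_-/(\tau_++\tau_-)$ on $(e_+,\min u_0,\max u_1)$, and the remaining mass on $(e_-,\max u_0,\min u_1)$. The two actions have equal mean reward under $\nu$. The human's mean $\bar h$ exceeds it by

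$$(e_+-e_-)\frac{\tau_+\tau_-}{\tau_++\tau_-}\ge\frac{\sigma(B)}2\ge\gamma.$$

Let $\nu'$ draw the three coordinates independently. It draws $e$ from its law under $\nu$, draws $u_1$ from its law under $\nu$ reweighted by $e$, and draws $u_0$ from its law reweighted by $1-e$. Then $\nu$ and $\nu'$ induce the same law for one observation $(T,Y)$, and hence the same $\bar h$. The mean rewards under $\nu'$ are the apparent rewards $\tilde u_a$ of $\nu$.

Let $a_i$ maximize $\tilde u_a$, so that $\tilde u_{a_i}\ge\bar h$. Action $a_i$ is a best action under every mixture of $\nu$ and $\nu'$. Choose two such mixtures, $\nu^1$ and $\nu^0$, under which its mean reward is $\bar h-\gamma$ and $\bar h$, respectively.

Every coordinate used here occurs in $B_i$. Since the rounded model is a product, it contains every pattern of these states on $x_1,\dots,x_k$.

*Step 2: random masses.* Let $z^{(0)},\dots,z^{(L)}$ be the extrema of the degree-$L$ Chebyshev polynomial $T_L$, transported to $[1,\Lambda]$. Let $\alpha_j$ be the values at 0 of their Lagrange basis polynomials. Then

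$$\sum_j\alpha_j(z^{(j)})^r=\mathbf 1\{r=0\}\qquad(0\le r\le L).\tag{3}$$

The signs of the $\alpha_j$ alternate, as do the values of $T_L$ at the nodes. Hence

$$W:=\sum_j|\alpha_j|=T_L\!\left(\frac{\Lambda+1}{\Lambda-1}\right)=\cosh\!\left(L\log\frac{3L+1}{3L-1}\right)\le\cosh1<2.$$

Under hypothesis $b\in\{0,1\}$, generate a mass $z_i$ and a state independently at each $x_i$. With probability $|\alpha_j|/(2z^{(j)})$, set $z_i=z^{(j)}$, and draw the state from $\nu^b$ if $\alpha_j>0$ and from $\nu^{1-b}$ otherwise. With the remaining probability, set $z_i=0$ and draw the state from $\nu^b$.

Let $S=\sum_iz_i$, and give $x_i$ probability $z_i/S$. We have $Ez_i=W/2\in[1/2,1]$ and $\operatorname{Var}S\le k\Lambda$. When weighted by $z_i$, the state has law $\beta\nu^b+(1-\beta)\nu^{1-b}$, where $\beta=(W+1)/(2W)\ge3/4$.

Take the constant cost $\gamma/2$. Let $t_1$ always defer, and let $t_0$ take action $a_i$ at $x_i$. In mass-weighted mean value at each point:

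- under hypothesis 1, deferring beats both actions by at least $\gamma/4$;
- under hypothesis 0, $a_i$ is a best action and beats deferring by at least $\gamma/4$.

*Step 3: the hypotheses look alike.* Draw a Poisson number of observations at $x_i$ with mean $\lambda z_i$, where $\lambda=8n'/k$. Note that $\lambda\Lambda\le\varepsilon/2$.

Let $\kappa_\omega$ be the law of $(T,Y)$ in state $\omega$. At one point, the probabilities of observing a sequence $y_1,\dots,y_s$ under the two hypotheses differ by

$$\frac{\lambda^s}{2\,s!}\Big(\sum_j\alpha_j(z^{(j)})^{s-1}e^{-\lambda z^{(j)}}\Big)\,(E_{\nu^1}-E_{\nu^0})\prod_{l\le s}\kappa_\omega(y_l).$$

The last factor vanishes for $s\le1$. For $s\ge2$, its absolute values sum to at most 2 over all sequences.

Expand the exponential in powers $t$. By (3), the terms with $s+t\le L+1$ vanish. The $\ell_1$ distance at one point is therefore at most

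$$2\sum_{s+t\ge L+2}\frac{(\lambda\Lambda)^{s+t}}{s!\,t!}=2\sum_{r\ge L+2}\frac{(2\lambda\Lambda)^r}{r!}\le\frac4{(L+2)!}.$$

The total variation distance between the full samples is at most $k2^{-L}\le1/2$.

*Step 4: regret.* Take a learner with worst-case regret at most $2\varepsilon$ for this problem. Rounding changes team values by $O(\delta)$ and the law of $n$ decisions by $O(n\delta)$ in total variation. Its regret on rounded environments is thus at most $C\varepsilon$. All constants in this step are independent of $C_0$.

Order the Poisson sample at random and give the learner the first $n$ observations. If there are fewer, output $t_1$. By Chebyshev's inequality, $P(S<k/4)\le16\Lambda/k\le\varepsilon$. When $S\ge k/4$, the sample size has mean at least $2n'$, and it falls below $n$ with probability at most $2/n'\le2\varepsilon$. Given the environment and a sufficient sample size, the learner's input is i.i.d.

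Let $\rho_i\in[-2,2]$ be the value of $t_b$ at $x_i$ minus that of the output. The preceding paragraph gives $\mathbb E_b\sum_iz_i\rho_i/S\le C\varepsilon$, with the ratio read as zero if $S=0$. Replacing $S$ by $ES$ changes this by at most $2E|S/ES-1|\le4\sqrt{\Lambda/k}\le\varepsilon$. So

$$\frac1{ES}\sum_i\mathbb E_b[z_i\rho_i]\le C\varepsilon\qquad(b=0,1).\tag{4}$$

Now replace the decision at $x_i$ by the one made after deleting all observations at $x_i$. Given the environment, such observations exist with probability at most $\lambda\Lambda\le\varepsilon/2$. Thus (4) persists with a larger constant.

Under each hypothesis, the new decision is independent of the mass and state at $x_i$. Let $\phi_i$ be its probability of deferring. Steps 2 and 3 give

$$\mathbb E_1[z_i\rho_i]+\mathbb E_0[z_i\rho_i]\ge Ez_i\cdot\frac\gamma4\big(\mathbb E_1[1-\phi_i]+\mathbb E_0[\phi_i]\big)\ge Ez_i\cdot\frac\gamma8.$$

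Summing over $i$ and using (4) yields $\gamma\le C\varepsilon$. This is false when $C_0$ is large enough. ∎

### Proof of Lemma 3

List the distinct covariates as $x_1,x_2,\dots$. For a class $V$ of rounded triples, let $S_t(V)$ count its cubes supported on $x_t,x_{t+1},\dots$. The empty cube is counted when $V$ is nonempty. By Lemma 2, $S_1\le(1+KQ^6)^D$ for the whole rounded model.

Let $V_\omega$ consist of the members of $V$ with state $\omega$ at $x_t$. Call $\omega$ *heavy* if $S_{t+1}(V_\omega)>\frac56S_t(V)$.

We claim that the heavy states do not form a rich set. Otherwise they contain a rich set $B$ of size $b$, with $2\le b\le6$. Let $U$ be the number of cubes on later points that are common to all $V_\omega$, $\omega\in B$. Each of these extends by $(x_t,B)$ to a cube of $V$, so $S_{t+1}(V)+U\le S_t(V)$. Every other cube of $V$ on later points belongs to at most $b-1$ of these classes. Hence

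$$\sum_{\omega\in B}S_{t+1}(V_\omega)\le(b-1)S_{t+1}(V)+U\le(b-1)S_t(V).$$

Some $\omega\in B$ is therefore not heavy, which is a contradiction.

To encode a triple, start with the whole rounded model as $V$ and visit the points in order.

- If its state at $x_t$ is heavy, let $B_\iota(x_t)$ be the set of heavy states and keep $V$.
- Otherwise, record $t$ and the state $\omega$, let $B_\iota(x_t)=\{\omega\}$, and replace $V$ by $V_\omega$.

The count $S_t(V)$ never increases and remains at least 1. Each record multiplies it by at most $5/6$. There are thus at most $6D\log(1+KQ^6)$ records, each taking one of at most $KQ$ values. Let $\iota$ be the list of records. It determines all the sets $B_\iota(x_t)$, and it has at most $e^H$ values. ∎

### Proof of Lemma 4

Let $\hat u=E[(1-e)u_1]/E[1-e]$. Then $\bar h-Eu_1=E[1-e]\,(\tilde u_0-\hat u)$.

The distributions reweighted by $1-e$ and by $e$ have a density ratio in $[\rho,1/\rho]$, where

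$$\rho=\frac{e_-(1-e_+)}{e_+(1-e_-)},\qquad\frac1\rho\le\frac1{\eta^2},\qquad1-\rho\le\frac1\rho-1\le\frac{e_+-e_-}{\eta^2}.$$

Apply the density bounds to the nonnegative functions $u_1-\min_Bu_1$ and $\max_Bu_1-u_1$. This gives, respectively,

$$\tilde u_0-\hat u\le(1-\rho)\tau_--\rho\tilde\tau,\qquad\tilde u_0-\hat u\le(\rho^{-1}-1)\tau_+-\rho^{-1}\tilde\tau.$$

Use the inequality containing the smaller of $\tau_-$ and $\tau_+$. This proves the first claim. Exchanging the actions proves the second. ∎

### Proof of Theorem 2

If $C_0\varepsilon>1$, the conclusion is trivial. Otherwise, fix $\phi$ and a list of $K=N+1$ covariates, allowing repetitions.

Consider the following game. Nature chooses $(e,\mu_0,\mu_1)$ from the model, and each entry of the list receives an independent observation $(T,Y)$. A uniformly random entry $x$ is the test case. The learner sees the list and the other $N$ observations, chooses an action $a$, and loses $\phi(x)(h(x)-\mu_a(x))$.

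Fix a finitely supported prior, and let $\iota$ be the index of the rounded triple from Lemma 3. The learner draws $t$ uniformly from $\{0,\dots,N\}$ and reads a random ordered set of $t$ other entries. These entries, followed by the test case, are distributed as the first $t+1$ entries of a random ordering. The learner computes the apparent effect $\tilde\tau$ of its posterior on the unrounded state at $x$. It takes action 1 exactly when $\tilde\tau>0$.

Let $R_1,\dots,R_K$ be the observations in the random order. The chain rule gives

$$\frac1K\sum_{t=0}^{N}I(\iota;R_{t+1}\mid\text{order},R_{1:t})\le\frac HK.$$

Let $\tilde u_{a,\iota}$ and $\tilde\tau_\iota$ denote the apparent quantities after also conditioning on $\iota$. Each action has conditional probability at least $\eta$. By the chain rule and Pinsker's inequality, the KL divergence of the law of $R_{t+1}$ given $\iota$ from its law without $\iota$ is at least

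$$2\eta\sum_a(\tilde u_{a,\iota}-\tilde u_a)^2\ge\eta(\tilde\tau_\iota-\tilde\tau)^2.$$

Hence $E|\tilde\tau_\iota-\tilde\tau|\le\sqrt{H/(\eta K)}$.

Given $\iota$, the rounded state at $x$ lies in a set that is not rich. The unrounded states therefore lie in a finite set with $\sigma\le2\gamma+C\delta$. Apply Lemma 4 conditionally on $\iota$ and the data read. The learner's expected loss is at most

$$\eta^{-2}\Big(2\gamma+C\delta+\sqrt{H/(\eta K)}\Big).$$

This is at most $C\varepsilon/\eta^2$ once $K\ge H/(\eta\varepsilon^2)$. Since $H\le CD\log^2(2Kn/\varepsilon)$, the stated sample size suffices. By (1), one strategy for this list achieves the bound against every triple in the model.

Fix such a strategy for each multiset of $K$ covariates, listed in a canonical order. To act at a new covariate $X$, apply the strategy for the multiset $\{X_1,\dots,X_N,X\}$, assigning equal covariates to their positions at random. By exchangeability, the test position is uniform given the multiset. Averaging over multisets proves the bound for every covariate distribution. ∎

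### Proof of Proposition 2

For $p\in\{1/4,3/4\}$ we have $\frac{16}3p(1-p)=1$. Therefore

$$\frac{16k}{3n(n-1)}\sum_{i\ne j}\mathbf 1\{X_i=X_j\}\,(1-\phi(X_i))\,\pi(T_i\mid X_i)\,Y_i\,\mathbf 1\{T_j\ne T_i\}$$

is unbiased for $E[(1-\phi)\langle\pi,\mu\rangle]$. This is a second-order estimator of the kind used by Zeng et al. (2024). Its kernel has second moment at most $Ck$, and its conditional mean given either argument is at most $16/3$. Its variance is thus at most $C(1/n+k/n^2)$.

Estimate the human's contribution by the sample mean of $\phi(X_i)(Y_i-c(X_i))$. Choosing the benchmark with the larger estimated value gives the bound on $r_n$.

For the lower bound, choose a correct action uniformly and independently for each type. It earns 1, the other action earns 0, and the human chooses it with probability $3/4$. An autonomous learner earns $1/2$ on average on unseen types. With $N\le k/4$, its mean value is at most $5/8$, whereas the human earns $3/4$. Taking $\phi\equiv1$ gives $g_N\ge1/8$. ∎

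### Proof of Proposition 3

The score $Y\mathbf 1\{T=a\}+(1-Y)\mathbf 1\{T\ne a\}$ lies in $[0,1]$ and has conditional mean $\mu_a(X)$. Every team's value can therefore be estimated by a bounded sample mean, which gives $r_n\le C/\sqrt n$.

The environments in the lower bound of Proposition 2 satisfy $\mu_0=1-\mu_1$. Taking $k=4N$ gives $g_N\ge1/8$. ∎
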